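\documentclass[5p]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\tr}{\mathsf{T}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mbP}{\mathbb{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}

\begin{document}
\begin{frontmatter}
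\title{{\bf \LARGE A Short Variational Proof of the Cutset Theorem for Maximum a Posteriori Input Detection}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Anguluri, Katewa, Roy, and Pasqualetti, which compares noisy sensors on a node cutset of a linear network with noisy sensors behind it. The network is stable and starts at rest, the block behind the cutset has no eigenvalue on the unit circle, and the measurement horizon is long. Two equally likely hypotheses on a Gaussian input differ either in the mean, or in the covariance, which is zero under one of them and is tested through a linear discriminant. We write each signal-to-noise ratio as the value of a deterministic optimization over inputs. Constant inputs are nearly optimal for the mean, by averaging, and sinusoids are nearly optimal for the covariance, by Parseval's identity. The theorem then follows by applying the same input to both sensor sets. The original nilpotency assumption is not needed. The strict inequalities require the change to be visible at the cutset, a necessary condition that the original statement omits.
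\end{abstract}
\end{frontmatter}

\section{Introduction}

A monitor that watches a network for faults or attacks often cannot measure the nodes where they enter, and must choose among remote ones. Anguluri, Katewa, Roy, and Pasqualetti \cite{AKRP}, building on \cite{ADRP}, studied this choice when a node cutset separates the inputs from the rest of the network. Their main result, \cite[Theorem~4.4]{AKRP}, concerns noisy measurements over a long horizon. If the subnetwork behind the cutset amplifies no signal, then sensors on the cutset detect a change of the input at least as well as sensors behind it. If it amplifies every signal, the order is reversed.\footnote{Statement numbers and comparisons of proofs refer to the arXiv text of \cite{AKRP}. We have not examined the proofs in the journal version.}

Most of the work in \cite{AKRP} goes into the asymptotic error probabilities. For a change of mean, the inverse covariance of the measurements is expanded, and three remainder matrices are treated by assuming that the network matrix is nilpotent. For a change of covariance, a theorem on norms of block Toeplitz matrices is invoked. The passage to the limit uses monotonicity in the horizon, obtained from Schur complements and eigenvalue interlacing. The comparison itself uses derivatives of the decision thresholds and the inversion of a matrix inequality. We know of no other proof of the theorem.

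Our tools are classical. The description of a signal-to-noise ratio (SNR) by a minimum-norm problem belongs to the Hilbert space approach to detection \cite{Kailath}. Averaging a trajectory is the usual way to show that a linear system with convex cost is best operated at steady state \cite{AAR}. Pairing Parseval's identity with a sinusoidal input is the textbook computation of an $\ell^2$ gain \cite{ZDG}. The role of the zero frequency in estimating a mean is well known \cite{Grenander,Adenstedt}, and the ordering of linear Gaussian experiments by their Gram matrices goes back to \cite{HT}. From \cite{AKRP} we take the model, the SNR expressions, and the idea of factoring the transfer matrix through the cutset. Everything we need from these works is proved below.

\smallskip
\noindent\textbf{Contributions:} First, we prove all four parts of the cutset theorem, together with the error probability formulas on which it rests. The setting is that of \cite{AKRP}: a stable network at rest, equal priors, the two Gaussian models of Assumption~\ref{ass:main}, and no unit-modulus eigenvalue behind the cutset. The main simplification is to regard the SNR of a mean shift as the distance from a point to the graph of the input-output map. Time averaging reduces this distance to its steady-state counterpart, and a map with larger outputs has a more distant graph. Thus one least-squares problem serves for both the limit and the comparison. No inverse covariance is expanded, and no monotonicity in the horizon or Toeplitz theory is used.

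Second, the proof gives somewhat more. It applies to every stable network matrix, nilpotent or not, and bounds the finite-horizon error. It also identifies the degenerate cases in which the strict inequalities of \cite{AKRP} become equalities.

\smallskip
\noindent\textbf{Mathematical notation:} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|W\|_\infty=\max_{|z|=1}\|W(z)\|$. The pair $(\ba,\bb)$ is the stacked vector, and $\mathbf{1}_N\otimes\ba$ stacks $N$ copies of $\ba$. A matrix is stable if its spectral radius is less than one. Throughout, $Z$ is a standard normal variable and $Q(t)=\Pr[Z\geq t]$.

\section{Preliminaries and problem setup}

Let $G\in\mathbb{R}^{n\times n}$ be the weighted adjacency matrix of a digraph with node set $\mathcal{V}$. The input enters at a set $\calK$ of $r$ nodes, and sensors are placed on a set $\calJ$:
\begin{align}\label{eq:system}
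\begin{split}
\bx[k+1]&=G\bx[k]+\Pi\bw[k],\\
\mathbf{y}_\calJ[k]&=C\bx[k]+\mathbf{v}[k].
\end{split}
\end{align}
The columns of $\Pi$ and the rows of $C$ are the standard basis vectors indexed by $\calK$ and $\calJ$, respectively. The noise $\mathbf{v}[k]$ is i.i.d.\ $\mathcal{N}(\mathbf{0},\sigma_v^2I)$ and independent of the input. Under hypothesis $H_i$, $i\in\{1,2\}$, the input $\bw[k]$ is i.i.d.\ $\mathcal{N}(\bs\mu_i,\Sigma_i)$. A detector observes $\bY_\calJ=(\mathbf{y}_\calJ[1],\ldots,\mathbf{y}_\calJ[N])$. The \textit{maximum a posteriori} (MAP) detector selects the hypothesis with the larger posterior probability, and therefore minimizes the probability of error.

Except in Section~\ref{sec:noiseless} and Example~\ref{ex:initial}, we work under the following conditions.

\begin{assumption}\label{ass:main}
The matrix $G$ is stable, $\bx[0]=\mathbf{0}$, $\sigma_v>0$, $\Sigma_1\succ0$, and both priors equal $1/2$. Further,
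\begin{enumerate}
\item in the mean shift model, $\Sigma_2=\Sigma_1$;
\item in the covariance shift model, $\bs\mu_1=\bs\mu_2$ and $\Sigma_2=0$.
\end{enumerate}
\end{assumption}

These are the conditions of \cite[Assumption~3.3 and Lemma~3.4]{AKRP}, without the nilpotency of $G$ and without a prescribed scaling of $\bs\mu_2-\bs\mu_1$.

To normalize the input and the noise, let
\begin{align*}
B&=\sigma_v^{-1}\Pi\Sigma_1^{1/2}, \qquad \mm=\Sigma_1^{-1/2}(\bs\mu_2-\bs\mu_1),\\
W_\calJ(z)&=C(zI-G)^{-1}B.
\end{align*}
We drop the subscript $\calJ$ when the sensor set is fixed. Consider the deterministic system
\begin{align}\label{eq:det}
\bxi[k+1]=G\bxi[k]+B\bu[k],\qquad \bxi[0]=\mathbf{0},
\end{align}
and let $F$ be the matrix that maps $\bu=(\bu[0],\ldots,\bu[N-1])$ to $(C\bxi[1],\ldots,C\bxi[N])$. Then $\bY_\calJ/\sigma_v$ is the response of $F$ to the input $\Sigma_1^{-1/2}\bw[k]$, plus a standard normal vector. In the mean shift model, its covariance is $I+FF^\tr$ and its two means differ by $F(\mathbf{1}_N\otimes\mm)$. In the covariance shift model, its two means agree, and its covariance is $I+FF^\tr$ under $H_1$ and $I$ under $H_2$.

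\section{Detection performance of the MAP detector}

In this section we express the error probabilities through two optimization problems over the inputs of \eqref{eq:det}, and then solve both for long horizons. All proofs are in the Appendix. As in \cite{AKRP}, the mean shift is tested by the MAP detector and the covariance shift by the following detector; see also \cite{Scharf}.

\begin{definition}{\bf\textit{(Linear discriminant MAP detector)}}
For $\bb\neq\mathbf{0}$, let $D(\bb)$ be the average of the two Kullback--Leibler divergences between the laws of $\bb^\tr\bY_\calJ$ under $H_1$ and $H_2$. The LD-MAP detector is the MAP detector based on $\bb^\tr\bY_\calJ$, where $\bb$ maximizes $D$.
\end{definition}

For a real matrix $A$ and a vector $\mathbf{h}$ in its domain, define
\begin{align}\label{eq:delta}
\delta(A,\mathbf{h})=\min_{\bu}\|(\mathbf{h}-\bu,\,A\bu)\|.
\end{align}
This is the distance from $(\mathbf{h},\mathbf{0})$ to the graph of $A$.

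\begin{proposition}{\bf\textit{(Distance to a graph)}}\label{prop:ls}
The minimizer in \eqref{eq:delta} satisfies $\mathbf{h}-\bu=A^\tr A\bu$ and $\|\bu\|\leq\|\mathbf{h}\|$. Moreover,
\begin{align}\label{eq:ls}
\begin{split}
\delta(A,\mathbf{h})^2&=\mathbf{h}^\tr(I+A^\tr A)^{-1}A^\tr A\mathbf{h}\\
&=(A\mathbf{h})^\tr(I+AA^\tr)^{-1}A\mathbf{h}.
\end{split}
\end{align}
\end{proposition}

For $s\geq1$, let $\tau=\ln s/(s-1)$, with $\tau=1$ at $s=1$, and define the continuous function
\begin{align*}
\psi(s)=\tfrac12\Pr[Z^2\leq\tau]+\tfrac12\Pr[Z^2>\tau s].
\end{align*}

\begin{lemma}{\bf\textit{(Error probability: finite horizon)}}\label{lem:finite}
Under Assumption~\ref{ass:main}, the exact error probabilities of the MAP detector for the mean shift and of the LD-MAP detector for the covariance shift are, respectively,
\begin{align*}
\widehat\mbP_{e_m}(\calJ)&=Q(\widehat\eta/2), \qquad \widehat\eta=\delta(F,\mathbf{1}_N\otimes\mm),\\
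\widehat\mbP_{e_v}(\calJ)&=\psi(1+\|F\|^2).
\end{align*}
The function $\psi$ is strictly decreasing, and $\psi(1)=1/2$.
\end{lemma}

The asymptotic error probabilities are obtained by replacing $F$ with the transfer matrix:
\begin{align}
\mbP_{e_m}(\calJ)&=Q(\eta/2), & \eta&=\sqrt N\,\delta(W(1),\mm),\label{eq:Pm}\\
\mbP_{e_v}(\calJ)&=\psi(R), & R&=1+\|W\|_\infty^2.\label{eq:Pv}
\end{align}
By the first line of \eqref{eq:ls}, $\eta$ and $R$ are the SNRs in \cite[Eqs.~(13) and (14)]{AKRP}. Hence \eqref{eq:Pm} and \eqref{eq:Pv} are the probabilities compared in that paper.\footnote{Equation (11) of \cite{AKRP} has an extra factor $0.5$, which would give error probability $1/4$ at $\eta=0$. The factor affects no comparison.} The next lemma justifies the replacement.

\begin{lemma}{\bf\textit{(Error probability: long horizon)}}\label{lem:long}
Under Assumption~\ref{ass:main}, there is a constant $\kappa$, depending only on $(G,B,C)$, such that for all $N$ and $\mm$,
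\begin{align}
&|\widehat\eta-\eta|\leq\kappa\|\mm\|,\label{eq:meanbound}\\
&0\leq\|W\|_\infty-\|F\|\leq\kappa/\sqrt N.\label{eq:covbound}
\end{align}
Consequently, as $N\to\infty$, we have $\widehat\mbP_{e_v}(\calJ)\to\mbP_{e_v}(\calJ)$, and $\widehat\mbP_{e_m}(\calJ)-\mbP_{e_m}(\calJ)\to0$ whenever $\bs\mu_2-\bs\mu_1\to\mathbf{0}$.
\end{lemma}

\section{Network analysis of the MAP detector}

We now compare two sensor sets.

\begin{definition}{\bf\textit{(Node cutset \cite{AKRP})}}
Let $\mathcal{V}=\calS\sqcup\calC_d\sqcup\calP$, with $\calK\subseteq\calS$ and $\calP$ nonempty. We call $\calC_d$ a node cutset, and $\calP$ its partitioned set, if $\calC_d$ lies at least $d>1$ edges from $\calK$ and meets every path from $\calS$ to $\calP$.
\end{definition}

We use only that neither the input nor the nodes of $\calS$ act directly on $\calP$. With $\bx_c$ and $\bx_p$ the states of $\calC_d$ and $\calP$, and $G_{pp}$ and $G_{pc}$ the corresponding blocks of $G$, this reads
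\begin{align}\label{eq:sub}
\bx_p[k+1]=G_{pp}\bx_p[k]+G_{pc}\bx_c[k].
\end{align}

\subsection{Noiseless measurements}\label{sec:noiseless}

The noiseless comparison \cite[Theorem~4.1]{AKRP} is immediate when $\bx[0]=\mathbf{0}$, and we recall the argument given there. By \eqref{eq:sub}, $\bY_\calP$ is a function of $\bY_{\calC_d}$, so the MAP detector on $\calC_d$ is at least as good as any detector on $\calP$. This holds for all $G$, $N$, and priors. Example~\ref{ex:initial} shows that it can fail for a random initial state.

\subsection{Noisy measurements}

Let $T_s(z)=(zI-G_{pp})^{-1}G_{pc}$. Its extreme singular values, taken over complex vectors $\ba$, are
\begin{align*}
\overline\rho(z)=\max_{\|\ba\|=1}\|T_s(z)\ba\|,\qquad
\underline\rho(z)=\min_{\|\ba\|=1}\|T_s(z)\ba\|.
\end{align*}
The following is \cite[Theorem~4.4]{AKRP}, with its degenerate cases made explicit.

\begin{theorem}{\bf\textit{(Cutset versus partitioned set: noisy measurements)}}\label{thm:main}
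Let Assumption~\ref{ass:main} hold, and suppose that $G_{pp}$ has no eigenvalue on the unit circle. The probabilities \eqref{eq:Pm} and \eqref{eq:Pv} satisfy the following, for every $N$.
\begin{enumerate}
\item[1a)] If $\overline\rho(1)\leq1$, then $\mbP_{e_m}(\calC_d)\leq\mbP_{e_m}(\calP)$.
\item[1b)] If $\underline\rho(1)>1$, then $\mbP_{e_m}(\calC_d)>\mbP_{e_m}(\calP)$, unless $W_{\calC_d}(1)\mm=\mathbf{0}$, in which case both equal $1/2$.
\item[2a)] If $\sup_{|z|=1}\overline\rho(z)\leq1$, then $\mbP_{e_v}(\calC_d)\leq\mbP_{e_v}(\calP)$.
\item[2b)] If $\inf_{|z|=1}\underline\rho(z)>1$, then $\mbP_{e_v}(\calC_d)>\mbP_{e_v}(\calP)$, unless $W_{\calC_d}\equiv0$, in which case both equal $1/2$.
\end{enumerate}
\end{theorem}

In the exceptional cases the change leaves no steady-state trace on the cutset. These cases are not excluded in \cite{AKRP}, whose proof ends with weak inequalities. They do occur (Example~\ref{ex:degenerate}), so no proof can remove them. Notice also that $G_{pp}$ need not be stable.

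\begin{remark}{\bf\textit{(Scaling of the mean shift)}}
If $\sqrt N(\bs\mu_2-\bs\mu_1)$ is held fixed, then $\eta$ does not depend on $N$. Parts 1a) and 1b) then compare the limits of the exact error probabilities, as parts 2a) and 2b) always do.

In \cite{AKRP} it is assumed instead that $N\|\bs\mu_2-\bs\mu_1\|$ converges. Lemma~\ref{lem:long} and Theorem~\ref{thm:main} cover this regime too. Here $\eta\to0$ and both probabilities tend to $1/2$, so the strict inequality must be read at each $N$. It also passes to the exact probabilities. Indeed, let $\mm=t_N\mm_0$, with $\mm_0$ fixed and arbitrary scalars $t_N>0$. In the strict case of 1b), the two values of $\eta$ differ by a fixed positive multiple of $\sqrt N\,t_N$, while the errors in \eqref{eq:meanbound} are $O(t_N)$. Thus $\widehat\mbP_{e_m}(\calC_d)>\widehat\mbP_{e_m}(\calP)$ for all large $N$. \QEDB
\end{remark}

\section{Examples}

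Three small networks explain the form of the statements above. They play no role in the proofs. We write $x_i^+$ for $x_i[k+1]$.

\begin{example}{\bf\textit{(The exceptional cases)}}\label{ex:degenerate}
Let $x_1^+=w$, $x_2^+=x_3^+=x_1$, $x_4^+=x_2-x_3$, and $x_5^+=2x_4$, with $\calC_d=\{4\}$ and $\calP=\{5\}$. The matrix $G$ is nilpotent and $\underline\rho(z)=2$ on the unit circle. Yet $x_4$ and $x_5$ vanish identically, so all error probabilities equal $1/2$. \QEDB
\end{example}

\begin{example}{\bf\textit{(The minimum singular value)}}
Our $\underline\rho$, which is the quantity used in the proof in \cite{AKRP}, is zero when $T_s$ has more columns than rows. It cannot be replaced by the least nonzero singular value. Add to Example~\ref{ex:degenerate} a second cutset node with $x_6^+=x_2$. Then $T_s(z)=[\,2/z\ \ 0\,]$ has the single singular value $2$ on the unit circle, but the cutset sees the input and $\calP$ sees only noise. \QEDB
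\end{example}

\begin{example}{\bf\textit{(Noiseless sensors, random initial state)}}\label{ex:initial}
Let $x_1^+=w$, $x_2^+=x_1$, $x_3^+=x_2+x_4$, $x_4^+=x_5$, $x_5^+=x_6$, $x_6^+=\frac34x_6$, and $x_7^+=x_3$, with $\calC_d=\{3\}$ and $\calP=\{4,\ldots,7\}$. All states start at zero, except that $x_6[0]=Z$ is independent of the input. Take $N=4$, $\sigma_v=0$, equal priors, and a unit-variance input whose mean shifts by one. The cutset observes $(w[0]+Z,\,w[1]+\frac34Z)$, with squared SNR $33/41$. The partitioned set observes $(Z,\,w[0]+Z)$, with squared SNR $1$. Hence $\calP$ is strictly better. \QEDB
\end{example}

\section{Conclusion}

For stable networks at rest, and for the two Gaussian models of Assumption~\ref{ass:main}, we have derived the cutset theorem of \cite{AKRP} from a least-squares identity, a time average, and Parseval's identity. Each SNR is the value of an optimization over inputs, with an objective that increases with the size of the output. A gain condition that orders the outputs of two sensor sets therefore orders their error probabilities.

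\section*{APPENDIX}

\noindent{\it Proof of Proposition~\ref{prop:ls}}:
The normal equation of \eqref{eq:delta} is $\mathbf{h}-\bu=A^\tr A\bu$. Thus $\bu=(I+A^\tr A)^{-1}\mathbf{h}$ and $\|\bu\|\leq\|\mathbf{h}\|$. It also gives $\|A\bu\|^2=\bu^\tr(\mathbf{h}-\bu)$, so the squared minimum is $\mathbf{h}^\tr(\mathbf{h}-\bu)$. This is the first line of \eqref{eq:ls}. The second follows from $(I+A^\tr A)^{-1}A^\tr=A^\tr(I+AA^\tr)^{-1}$. \QEDB

\medskip
\noindent{\it Proof of Lemma~\ref{lem:finite}}:

{\bf part 1)} In the mean shift model, multiply $\bY_\calJ/\sigma_v$ by $(I+FF^\tr)^{-1/2}$. The covariance becomes $I$ and, by the second line of \eqref{eq:ls}, the two means are at distance $\widehat\eta$. The MAP detector picks the nearer mean, and errs with probability $Q(\widehat\eta/2)$.

{\bf part 2)} In the covariance shift model, the two variances of $\bb^\tr\bY_\calJ$ have ratio $s=1+\|F^\tr\bb\|^2/\|\bb\|^2$. Then $D(\bb)=(s+s^{-1}-2)/4$, which increases with $s\geq1$, so a maximizer has $s=1+\|F\|^2$. After centering and scaling, the statistic is distributed as $\sqrt s\,Z$ under $H_1$ and as $Z$ under $H_2$. Deciding $H_1$ when its square exceeds $t>0$ gives the error probability
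\begin{align*}
e(s,t)=\tfrac12\Pr[Z^2\leq t/s]+\tfrac12\Pr[Z^2>t].
\end{align*}
The two densities cross where the square equals $\tau s$. Hence $t=\tau s$ gives the MAP rule, whose error is $\psi(s)=\min_{t>0}e(s,t)$. (For $s=1$, every rule has error $1/2$.) Since $e(s,t)$ is strictly decreasing in $s$ for each $t$, and the minimum is attained, $\psi$ is strictly decreasing. \QEDB

\medskip
\noindent{\it Proof of Lemma~\ref{lem:long}}:
Constants in $O(\cdot)$ depend only on $(G,B,C)$. By stability, $\sum_k\|G^k\|^2<\infty$ and $(zI-G)^{-1}$ is bounded on the unit circle. For $|z|=1$, substitution in \eqref{eq:det} shows that the input $\bu[k]=z^k\ba$ produces the output
\begin{align}\label{eq:steady}
C\bxi[k]=z^kW(z)\ba-CG^k(zI-G)^{-1}B\ba.
\end{align}
Stacked over $k=1,\ldots,N$, the last term has norm $O(\|\ba\|)$.

{\bf part 1)} Let $\ba$ attain $\delta(W(1),\mm)$, so that $\|\ba\|\leq\|\mm\|$. Using the constant input $\ba$ in the minimum that defines $\widehat\eta$, and \eqref{eq:steady} with $z=1$, we obtain $\widehat\eta\leq\eta+O(\|\mm\|)$.

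Conversely, let $\bu$ attain $\widehat\eta$, so that $\|\bu\|\leq\sqrt N\|\mm\|$. Let $\bar\bu$ be the average of $\bu[0],\ldots,\bu[N-1]$, and $\bar\bxi$ that of $\bxi[1],\ldots,\bxi[N]$. Averaging \eqref{eq:det} gives
\begin{align*}
(I-G)\bar\bxi=B\bar\bu-G\bxi[N]/N.
\end{align*}
By Cauchy--Schwarz, $\bxi[N]=\sum_{k<N}G^{N-1-k}B\bu[k]$ has norm $O(\|\bu\|)$. Hence $C\bar\bxi=W(1)\bar\bu+O(\|\mm\|/\sqrt N)$. A sum of $N$ squared norms is at least $N$ times the squared norm of the average, so
\begin{align*}
\widehat\eta&\geq\sqrt N\,\|(\mm-\bar\bu,\,C\bar\bxi)\|\\
&\geq\sqrt N\,\|(\mm-\bar\bu,\,W(1)\bar\bu)\|-O(\|\mm\|)\\
&\geq\eta-O(\|\mm\|).
\end{align*}
This proves \eqref{eq:meanbound}.

{\bf part 2)} Choose $|z|=1$ and a complex unit vector $\ba$ with $\|W(z)\ba\|=\|W\|_\infty$. The input $z^k\ba$ has norm $\sqrt N$, and the real matrix $F$ has the same norm on complex as on real vectors. Thus \eqref{eq:steady} gives $\sqrt N\|F\|\geq\sqrt N\|W\|_\infty-O(1)$.

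Conversely, extend any $\bu$ by zeros, and let $U(z)=\sum_k\bu[k]z^{-k}$. The output of \eqref{eq:det} decays geometrically and has transform $W(z)U(z)$. By Parseval's identity,
\begin{align*}
\|F\bu\|^2\leq\frac1{2\pi}\int_0^{2\pi}\|(WU)(e^{\mathrm{i}\theta})\|^2d\theta\leq\|W\|_\infty^2\|\bu\|^2.
\end{align*}
This proves \eqref{eq:covbound}. The limits follow from Lemma~\ref{lem:finite}, because $Q$ is Lipschitz and $\psi$ is continuous. \QEDB

\medskip
\noindent{\it Proof of Theorem~\ref{thm:main}}:
Write $W_c=W_{\calC_d}$ and $W_p=W_\calP$, and let $|z|=1$. The matrix $X=(zI-G)^{-1}B$ solves $zX=GX+B$. The rows of this equation indexed by $\calP$ read $zW_p=G_{pp}W_p+G_{pc}W_c$. Hence $W_p=T_sW_c$ and, for every $\ba$,
\begin{align}\label{eq:gain}
\underline\rho(z)\|W_c(z)\ba\|\leq\|W_p(z)\ba\|\leq\overline\rho(z)\|W_c(z)\ba\|.
\end{align}

{\bf part 1)} By \eqref{eq:Pm}, $\mbP_{e_m}(\calJ)$ is strictly decreasing in
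\begin{align*}
\min_{\ba}\ \|\mm-\ba\|^2+\|W_\calJ(1)\ba\|^2.
\end{align*}
In case 1a), by \eqref{eq:gain}, the objective for $\calP$ is at most that for $\calC_d$ at every $\ba$. The minima are ordered in the same way.

In case 1b), let $\ba$ be the minimizer for $\calP$. If $W_c(1)\ba\neq\mathbf{0}$, then \eqref{eq:gain} makes the objective for $\calC_d$ strictly smaller at $\ba$, which gives the strict inequality. If $W_c(1)\ba=\mathbf{0}$, then $W_p(1)\ba=\mathbf{0}$, and the normal equation gives $\ba=\mm$, so that $W_c(1)\mm=\mathbf{0}$. Finally, whenever $W_c(1)\mm=\mathbf{0}$, both objectives vanish at $\mm$ and both probabilities equal $1/2$.

{\bf part 2)} Maximizing \eqref{eq:gain} over $z$ and unit vectors $\ba$ yields
\begin{align*}
\Big(\inf_{|z|=1}\underline\rho\Big)\|W_c\|_\infty\leq\|W_p\|_\infty\leq\Big(\sup_{|z|=1}\overline\rho\Big)\|W_c\|_\infty.
\end{align*}
Since $\psi$ is strictly decreasing, \eqref{eq:Pv} gives 2a), and gives 2b) when $W_c\not\equiv0$. If $W_c\equiv0$, both probabilities equal $\psi(1)=1/2$. \QEDB

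\end{document}
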